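\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lap}{\mathbf{L}}
\newcommand{\pw}{\mathrm{PW}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}

\title{Recovery of Bandlimited Graph Signals for One-bit\\ Matrix Completion: a Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system can serve a new user by viewing the user's ratings as a signal on an item graph and interpolating the known values. The main theorem of \citet{chen2023} justifies this: a bandlimited signal is recovered with relative error at most $2q^k$, where $q<1$ and the order $k$ of the penalty is a power of two. We give a proof that uses no lemma and consists of one chain of four elementary steps. It yields the stronger bound $q^{2k}$ for every real $k\ge1$, and this exponent is optimal. We also show that the companion bound for label noise is false as printed, and that multiplying it by two is the sharp correction.
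\end{abstract}

\section{Introduction}

Many online services record only what their users like, and must make predictions for users who were absent during training. Inductive 1-bit matrix completion models this task as the recovery of a new column $\vy\in\{0,1\}^n$ from an observation $\vs=\vy+\bm\xi$, where the noise $\bm\xi$ turns each one into a zero with probability $\rho$. \citet{chen2023} place $\vy$ on the vertices of an item-item graph and reconstruct it by penalizing high graph frequencies. Their main guarantee (their Theorem~4) extends the spline reconstruction theorem of \citet{pesenson2009} to a general class of penalties.

The existing proof follows Pesenson. It lifts a Poincar\'e inequality to the powers $k=2^l$ of the Laplacian by a separate lemma, and passes from these powers to the powers of the penalty. It then splits the error by the triangle inequality, compares the interpolant with the signal, and ends with the Bernstein inequality. Closest to our argument are the convexity proof of the lifting step in \citet{anis2016} and the doubling trick from kernel interpolation \citep{schaback1999,sloan2023}. We borrow the idea of each, but invoke neither result (see \textbf{Appendix~\ref{sec:related}} for a comparison). We contribute the following.

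\begin{itemize}
\item \textbf{Direct Proof.} We sum Bernoulli's inequality against the squared Fourier coefficients of the error. The Poincar\'e hypothesis controls one side of the sum, and the derivative of a one-variable quadratic evaluates the other.
\item \textbf{Stronger Guarantee.} The same lines remove the constant $2$, double the exponent, and allow all real $k\ge1$ and singular Laplacians. The exponent cannot be increased further.
\item \textbf{Corrected Noise Bound.} We give a counterexample to Theorem~5 of \citet{chen2023} and prove that statement with the best possible constant.
\end{itemize}

\section{Preliminaries}

Let $\G=(V,E)$ be a connected, undirected, weighted graph with $n$ vertices. We write $L_2(\G)$ for $\mathbb{R}^V$ with the Euclidean norm, and $L_2(S)$ for the functions that vanish outside $S\subseteq V$. The normalized Laplacian is $\lap=\mathbf{I}-\mathbf{D}^{-1/2}\mathbf{A}\mathbf{D}^{-1/2}$, with adjacency matrix $\mathbf{A}$ and degree matrix $\mathbf{D}$. Our upper bounds use only that $\lap$ is symmetric and positive semidefinite, so they also cover hypergraph Laplacians.

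\begin{definition}[\textbf{Graph Fourier Transform}]
Fix orthonormal eigenvectors $\vu_1,\dots,\vu_n$ of $\lap$ with eigenvalues $0\le\lambda_1\le\dots\le\lambda_n$. The Fourier coefficients of $\vf$ are $\tilde f_l=\langle\vf,\vu_l\rangle$. For a scalar function $g$, the operator $g(\lap)$ multiplies $\tilde f_l$ by $g(\lambda_l)$, so that $\|g(\lap)\vf\|^2=\sum_l g(\lambda_l)^2\tilde f_l^2$.
\end{definition}

\begin{definition}[\textbf{Bandlimitedness}]
The Paley-Wiener space $\pw_\omega(\G)$ consists of all $\vf$ with $\tilde f_l=0$ whenever $\lambda_l>\omega$.
\end{definition}

\begin{definition}[\textbf{Poincar\'e Inequality}]
For $\Lambda>0$, we call $S\subseteq V$ a $\Lambda$-set if $\|\phi\|\le\Lambda\|\lap\phi\|$ for all $\phi\in L_2(S)$ \citep{pesenson2008}.
\end{definition}

\section{Recovery Guarantees for 1-bit Matrix Completion}

We first recall the two estimators of \citet{chen2023} and then bound their errors.

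\subsection{Graph Signal Sampling Framework}

As in that paper, a \emph{regularization function} $R$ is nonnegative and nondecreasing. Only its values at the eigenvalues and at $\omega$ will matter. Given the values of $\vy$ on $\Omega\subseteq V$, the interpolant of order $k$ is
\begin{equation}\label{eq:spline}
\hat\vy_k\in\operatorname*{arg\,min}_{\vf\in L_2(\G)}\ \|R(\lap)^k\vf\|
\quad\text{s.t.}\quad \vf_\Omega=\vy_\Omega .
\end{equation}
This is a finite-dimensional least-squares problem, so a minimizer exists. It is Eq.~(5) of \citet{chen2023} with tolerance $\epsilon=0$ and $\vs_\Omega=\vy_\Omega$. Their proof also takes the samples on $\Omega$ to be correct. This is necessary, since any interpolant of $\vs_\Omega$ has error at least $\|\vs_\Omega-\vy_\Omega\|$.

When the whole noisy vector $\vs$ is used, their closed-form estimator with parameter $\varphi>0$ is
\begin{equation}\label{eq:filter}
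\hat\vy=\big(\mathbf{I}+R(\lap)/\varphi\big)^{-1}\vs .
\end{equation}

\subsection{Error Analysis}

\begin{theorem}[\textbf{Error Analysis, strengthening Theorem 4 of \citet{chen2023}}]\label{th:main}
Let $R$ be a regularization function with $R(\lambda)\ge\lambda$, and let $\Omega^c=V-\Omega$ be a $\Lambda$-set. For every $\vy\in\pw_\omega(\G)$ and every real $k\ge1$, any solution of Eq.~\eqref{eq:spline} satisfies
\begin{equation}\label{eq:main}
\|\vy-\hat\vy_k\|\le\big(\Lambda R(\omega)\big)^{2k}\|\vy\| .
\end{equation}
In particular, if $R(\omega)<1/\Lambda$, then
\begin{equation}\label{eq:orig}
\|\vy-\hat\vy_k\|\le2\big(\Lambda R(\omega)\big)^{k}\|\vy\|
\quad\text{and}\quad
\lim_{k\to\infty}\hat\vy_k=\vy .
\end{equation}
\end{theorem}

\noindent\textbf{Remark.} Eq.~\eqref{eq:orig} is the original conclusion. By Eq.~\eqref{eq:main}, order $k$ already achieves the accuracy that was previously guaranteed at order $2k$. The complete proof is in \textbf{Appendix~\ref{sec:proof}}. It does not depend on the two supplementary results below.

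\begin{proposition}[\textbf{Optimality of the Exponent}]\label{prop:tight}
For every integer $k\ge1$ and every $q\in(0,1)$, there is an instance of Theorem~\ref{th:main} with $\Lambda R(\omega)=q$ and a nonzero binary signal $\vy$ such that
\[
\|\vy-\hat\vy_k\|\ge\frac{q^{2k}}{3\sqrt{k+1}}\,\|\vy\| .
\]
\end{proposition}

\noindent\textbf{Remark.} Hence no bound $Cq^{\alpha k}\|\vy\|$ with constants $C$ and $\alpha>2$ holds on all graphs. The example is given in \textbf{Appendix~\ref{sec:tight}}.

\begin{theorem}[\textbf{Error Analysis, corrected bound for label noise}]\label{th:noise}
Let $R$ be a regularization function with $R(\lambda_1)>0$, and let $\vy\in\{0,1\}^n\cap\pw_\omega(\G)$. Suppose that $\bm\xi$ flips each one of $\vy$ with probability $\rho$, not necessarily independently. Put $C_n^2=R(\omega)\|\vy\|^2$ and
\[
B=\frac{C_n^2}{n}\left(\frac{\rho}{R(\lambda_1)\big(1+R(\lambda_1)/\varphi\big)^2}+\frac1{4\varphi}\right).
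\]
Then the estimator in Eq.~\eqref{eq:filter} satisfies $\frac1n\mathbb{E}\|\vy-\hat\vy\|^2\le2B$. For every $\rho\in[0,1]$, there is an instance with independent flips in which $\frac1n\mathbb{E}\|\vy-\hat\vy\|^2\ge(1+\rho)B>0$.
\end{theorem}

\noindent\textbf{Remark.} Theorem~5 of \citet{chen2023} asserts the bound $B$. That assertion therefore fails for each $\rho>0$, and letting $\rho\to1$ shows that the factor $2$ cannot be lowered. See \textbf{Appendix~\ref{sec:noise}} for the proof and the cause of the discrepancy.

\section{Conclusion}

The recovery theorem for regularized graph interpolation follows from Bernoulli's inequality, one normal equation and the Cauchy-Schwarz inequality. This route also gives the optimal exponent $2k$. Under label noise, the published bound keeps its form once it is multiplied by two.

\appendix

\section{Related Work}\label{sec:related}

\textbf{Graph signal sampling.}
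Theorem~1.1 of \citet{pesenson2009} proves Eq.~\eqref{eq:orig} along $k=2^l$, with $R(\lambda)=\lambda$ for an invertible Laplacian and $R(\lambda)=\lambda+\varepsilon$ otherwise. Its key lemma states that $\|\phi\|\le\Lambda\|\lap\phi\|$ implies $\|\phi\|\le\Lambda^k\|\lap^k\phi\|$ for these $k$; see also \citet[Lemma~3.9]{pesenson2008}. The same lemma is used by \citet{pesenson2019} and \citet{chen2023}. Other work on graph interpolation studies the decay of Lagrange functions \citep{ward2018} and error bounds through norming sets \citep{erb2019}.

\medskip\noindent\textbf{Spectral proxies.}
In their appendix, \citet{anis2016} show by Jensen's inequality that $(\|\lap^k\phi\|/\|\phi\|)^{1/k}$ is nondecreasing in $k$, which implies Pesenson's lemma. Steps (a) and (b) of our proof express the same convexity through a single tangent line.

\medskip\noindent\textbf{Doubled rates.}
Step (c) uses orthogonality to move the whole penalty onto the smooth target. This is the doubling trick of \citet{schaback1999}, which goes back to classical spline theory and the Aubin-Nitsche lemma. \citet[Theorem~1]{sloan2023} give an abstract version that takes a basic error estimate as its hypothesis. We are not aware of an earlier statement of Eq.~\eqref{eq:main} for graph splines.

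\medskip\noindent\textbf{What is simplified.}
The shortest earlier route that we know is Pesenson's argument with Jensen's inequality in place of his lemma. That route still needs a comparison of $\|\lap^k\cdot\|$ with $\|R(\lap)^k\cdot\|$, a splitting of the error, an estimate for the interpolant and the Bernstein inequality. In our proof, one scalar inequality leads straight from the hypothesis to the penalty. The error is never split and the interpolant is never estimated, because the normal equation already confines the sum to the band. Thus doubling, normally a refinement added to a finished error estimate, here replaces the second half of that estimate. Our contribution is this arrangement; the two underlying ideas belong to the works above.

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\begin{proof}
Put $\ve=\vy-\hat\vy_k\in L_2(\Omega^c)$ and $w_l=(\Lambda R(\lambda_l))^{2k}$. Then
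\begin{equation}\label{eq:chain}
\|\ve\|^2
\overset{(a)}{\le}\sum_l\big(1+k(\Lambda^2\lambda_l^2-1)\big)\tilde e_l^2
\overset{(b)}{\le}\sum_l w_l\tilde e_l^2
\overset{(c)}{=}\sum_l w_l\tilde e_l\tilde y_l
\overset{(d)}{\le}\big(\Lambda R(\omega)\big)^{2k}\|\ve\|\,\|\vy\|,
\end{equation}
for the following reasons.
\begin{itemize}
\item[(a)] The added amount is $k(\Lambda^2\|\lap\ve\|^2-\|\ve\|^2)$, which is nonnegative because $\Omega^c$ is a $\Lambda$-set.
\item[(b)] Apply Bernoulli's inequality $1+k(x-1)\le x^k$, valid for $x\ge0$ and $k\ge1$, at $x=\Lambda^2\lambda_l^2$, and use $\lambda_l\le R(\lambda_l)$.
\item[(c)] The function $\vy-t\ve$ is feasible in Eq.~\eqref{eq:spline} for all $t\in\mathbb{R}$ and optimal at $t=1$. So $\sum_l w_l(\tilde y_l-t\tilde e_l)^2$ has derivative zero at $t=1$.
\item[(d)] If $\tilde y_l\ne0$, then $\lambda_l\le\omega$ and hence $0\le w_l\le(\Lambda R(\omega))^{2k}$. Apply the Cauchy-Schwarz inequality.
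\end{itemize}
Dividing by $\|\ve\|$ gives Eq.~\eqref{eq:main}, which is trivial if $\ve=0$. If $q=\Lambda R(\omega)<1$, then $q^{2k}\le2q^k\to0$, which gives Eq.~\eqref{eq:orig}.
\end{proof}

\subsection{Extra Discussion}

Steps (a) and (b) apply to every function in $L_2(\Omega^c)$. The squared objective in Eq.~\eqref{eq:spline} is therefore strictly convex on the feasible set, and $\hat\vy_k$ is unique. No inverse of $\lap$ or $R(\lap)$ appears. Thus the proof applies to the normalized Laplacian itself, which always has $\lambda_1=0$, even when $R(0)=0$.

\section{Proof of Proposition~\ref{prop:tight}}\label{sec:tight}

\begin{proof}
Take the complete graph on $n=k+1$ vertices and put $\mu=n/(n-1)=1+1/k$. Then $\lap=\mu(\mathbf{I}-\one\one^\top/n)$ has eigenvalue $0$ on the constants and $\mu$ on their orthogonal complement. Let $\Omega^c=\{v\}$, with indicator $\delta_v$. Since $\|\lap\delta_v\|^2=\mu^2(1-1/n)=\mu$, this is a $\Lambda$-set for $\Lambda=\mu^{-1/2}$. Choose $\omega=q\sqrt\mu<\mu$, $R(\lambda)=\max\{\lambda,\omega\}$ and $\vy=\one$. Then $\Lambda R(0)=\Lambda R(\omega)=q$ and $\Lambda R(\mu)=\sqrt\mu$.

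The feasible functions are $\one-c\,\delta_v$ with $c\in\mathbb{R}$, and
\[
\Lambda^{2k}\|R(\lap)^k(\one-c\,\delta_v)\|^2=q^{2k}\frac{(n-c)^2}{n}+\mu^{k-1}c^2 .
\]
The minimum is attained at $c=q^{2k}/(q^{2k}/n+\mu^{k-1})$. The denominator is at most $\mu^{k-1}/k+\mu^{k-1}=\mu^k<3$. The claim follows from $\|\vy-\hat\vy_k\|=c$ and $\|\vy\|=\sqrt{k+1}$.
\end{proof}

\section{Proof of Theorem~\ref{th:noise}}\label{sec:noise}

\begin{proof}
Put $\ve=\vy-\hat\vy$ and $x_l=R(\lambda_l)/\varphi$. By Eq.~\eqref{eq:filter},
\begin{equation}\label{eq:coef}
\tilde e_l=\frac{x_l\tilde y_l-\tilde\xi_l}{1+x_l}.
\end{equation}

\noindent\textbf{Proof of the upper bound.}
Using $(a-b)^2\le2a^2+2b^2$, $(1+x_l)^2\ge4x_l$ and $x_l\ge x_1$, we get
\[
\frac12\|\ve\|^2
\le\sum_l\frac{x_l\tilde y_l^2}{4}+\frac{\|\bm\xi\|^2}{(1+x_1)^2}
\le\frac{C_n^2}{4\varphi}+\frac{\|\bm\xi\|^2}{(1+x_1)^2},
\]
where the second step uses $\vy\in\pw_\omega(\G)$. Since $\|\bm\xi\|^2$ counts the flips, $\mathbb{E}\|\bm\xi\|^2=\rho\|\vy\|^2$. This is at most $\rho C_n^2/R(\lambda_1)$, because either $\vy=0$ or $\omega\ge\lambda_1$. Taking expectations gives $\mathbb{E}\|\ve\|^2\le2nB$.

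\medskip\noindent\textbf{Proof of the lower bound.}
Take a connected regular graph, so that $\vu_1=\one/\sqrt n$. Let $\vy=\one$, $R(\lambda)=\max\{\lambda,1\}$ and $\omega=\varphi=1$, with independent flips. Then $x_1=1$, $C_n^2=n$ and $B=(1+\rho)/4$. Since $\tilde y_1=\sqrt n$ and $\mathbb{E}\tilde\xi_1=-\rho\sqrt n$, Eq.~\eqref{eq:coef} gives
\[
\frac1n\mathbb{E}\|\ve\|^2\ge\frac1n(\mathbb{E}\tilde e_1)^2=\frac{(1+\rho)^2}{4}=(1+\rho)B .\qedhere
\]
\end{proof}

\subsection{Extra Discussion}

The statement in \citet{chen2023} describes the eigenvalues as positive. The counterexample is unchanged if $\lap$ is replaced by $\lap+\delta\mathbf{I}$ with $0<\delta\le1$, so strict positivity does not restore the bound $B$. The gap in the original proof is an application of the triangle inequality to squared norms. It omits the cross term between smoothing bias and noise, and that term need not have mean zero because $\mathbb{E}\bm\xi=-\rho\vy$.

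\end{document}
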